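\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\udp}{\textnormal{\textsc{Universal}-$\eps$-\textsc{DP}}}
\newcommand{\edp}{\textnormal{\textsc{Eventual}-$\eps$-\textsc{DP}}}
\newcommand{\ndp}{\textnormal{\textsc{Negligible}-$\delta$-\textsc{DP}}}
\newcommand{\umaj}{\textnormal{\textsc{Universal-Majority}}}
\newcommand{\indist}{\textnormal{\textsc{Indistinguishability}}}
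\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\up}{up}
\DeclareMathOperator{\low}{low}

\title{The Undecidability of Verifying Loop-Free Programs\\ as Differentially Private for All Field Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A loop-free probabilistic program that computes in a finite field can be run over $\F_{2^k}$ for every word length $k$. We ask whether its privacy can be verified for all $k$ at once. Every first-order property of such a program is decidable in this uniform sense, and so is equality of output distributions.

We prove that $\eps$-differential privacy is undecidable, for every rational $e^\eps>1$. This holds already for programs without branching that add noise to a single secret, where the noise is a vector of quadratic polynomials in uniform samples. It follows that the universal majority problem of Barthe, Jacomme and Kremer, whose decidability was open, is undecidable.

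We then locate the boundary. Privacy becomes decidable if a negligible $\delta$ is allowed, or equivalently $\delta=O(2^{-k/2})$, and it remains undecidable for $\delta=O(2^{-10k})$. For each program, pure privacy can be decided at every value of $\eps$ except one computable value. Finally, the exact exponential rate at which the statistical distance between two programs decays is computable. In particular statistical indistinguishability is decidable, which answers a second question of the same authors.
\end{abstract}

\section{Introduction}

Differential privacy~\cite{DMNS} is a statement about the exact output probabilities of a program, and arguments for it are easy to get wrong~\cite{LSL}. This has prompted much work on automatic verification and on its limits. Gaboardi, Nissim and Purser~\cite{GNP} treated the basic case of loop-free Boolean programs, and proved that deciding pure differential privacy is $\mathbf{coNP}^{\#\mathbf P}$-complete. Their analysis also covers machine words of any one fixed length.

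A program, however, is usually written once and meant to be correct at every word length. In algebraic code, such as secret sharing, masking or one-time authentication, a word is an element of $\F_{2^k}$ and $k$ is the security parameter. One wants a single proof for all $k$. Barthe, Jacomme and Kremer~\cite{BJK} introduced these \emph{universal} verification problems. They proved that universal equivalence of two loop-free programs is decidable, which takes care of privacy at $\eps=0$. Two questions remained. The first is \emph{universal majority}: is every output probability of one program at most a given multiple of the corresponding probability of another? This is the inequality that defines pure differential privacy, and its decidability is also recorded as open in~\cite{GNP}. The second is \emph{indistinguishability}: is the statistical distance between two programs negligible in $k$? This was shown decidable for programs that return one bit.

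There were reasons to expect an algorithm for both. A program over ordered machine integers can evaluate a Diophantine equation and check for overflow, so undecidability there has nothing to do with probability. Finite fields have no order, and by a theorem of Ax~\cite{Ax} their first-order theory is decidable. Functional correctness of a loop-free program, or whether two programs have the same possible outputs, can therefore be decided for all $k$ at once.

We answer both questions. The first problem is undecidable and the second is decidable.

\subsection{Contributions}

Fix a prime power $q$, and let $Q=q^k$ be the size of the field. Write $\delta_k$ for the least $\delta$ such that the program is $(\eps,\delta)$-differentially private over $\F_{q^k}$.

\begin{itemize}
\item \textbf{Pure differential privacy is undecidable.} For every rational $e^\eps>1$, deciding $\eps$-differential privacy for all $k$ is $\Pi^0_1$-complete (Theorem~\ref{thm:main}). The hard programs have the form
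\[
x\ \longmapsto\ (x,0,\dots,0)+\nu(r),
\]
where $r$ is uniform and $\nu$ is a polynomial map of degree two. For degree one the problem is linear algebra. The same reduction works for every infinite family of finite fields, including the prime fields.

\item \textbf{Approximate differential privacy is decidable.} The limiting trade-off between $\eps$ and $\delta$ can be computed exactly, so one can decide whether $\delta_k$ is negligible (Theorem~\ref{thm:profile}). Whether $\delta_k=O(Q^{-10})$ is undecidable, even for programs that draw ten samples (Theorem~\ref{thm:ten}). The best parameters valid for all $k$ can be approximated to any precision (Corollary~\ref{cor:approx}).

\item \textbf{The rate of statistical distance is computable.} Unless two programs are equivalent, their statistical distance $\Delta_k$ satisfies $0<\limsup_k Q^{s}\Delta_k<\infty$ for some $s\in\{0,\frac12,1,\frac32,\dots\}$, and $s$ can be computed (Theorem~\ref{thm:rate}). This decides indistinguishability, and also determines how many bits of statistical security each bit of word length buys.
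\end{itemize}

The resulting picture is as follows.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Question & $\eps=0$ & $\eps>0$\\
\hline
$\delta_k=0$ for all $k$? & decidable~\cite{BJK} & undecidable (Thm.~\ref{thm:main})\\
$\delta_k=O(Q^{-c})$, for a given $c$? & decidable (Thm.~\ref{thm:rate}) & undecidable (Thm.~\ref{thm:ten})\\
$\delta_k$ negligible? & decidable (Thm.~\ref{thm:profile}) & decidable (Thm.~\ref{thm:profile})\\
\hline
\end{tabular}
\end{center}

One observation explains both kinds of result. An output probability is a normalised count of points on an algebraic set, so it consists of a main term and a smaller error term. The main terms come from a finite list and are governed by first-order conditions. The error terms include the traces of elliptic curves, and as the curve varies these supply arbitrary integers. A program can be arranged so that the main terms in the privacy inequality cancel exactly. What is left is a Diophantine inequality.

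\paragraph*{The relation to linear recurrences.}
For a fixed input and output, the probability over $\F_{q^k}$ is a linear recurrence sequence in $k$. This links majority at a single output to the Positivity problem for such sequences~\cite{BJK}. Our proof uses the quantification over all outputs, or over all inputs, in an essential way (Section~\ref{sec:shape}). It says nothing about the decidability of Positivity.

\section{Preliminaries}

\paragraph*{Numbers and fields.}
Throughout, $K$ is a finite field and $Q=|K|$. For the fixed prime power $q$ we put $K_k=\F_{q^k}$. The privacy parameter is given through the rational number $\alpha=e^\eps=u/v$, with positive integers $u\ge v$. If $\alpha>1$, then $u\ge2$ and $\alpha\ge1+1/v$. We write $a_+=\max(a,0)$. A sequence is \emph{negligible} if it is $O(k^{-c})$ for every $c$.

\subsection{Loop-free programs over finite fields}

We use the loop-free language of~\cite{GNP} with field elements in place of Booleans, as in~\cite{BJK}.
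\[
\begin{array}{rcl@{\qquad}r}
e&::=& a\mid x\mid \mathtt{sample}\mid e+e\mid e-e\mid e\times e & \text{(field expressions)}\\
b&::=& e=e\mid b\wedge b\mid b\vee b\mid\neg b & \text{(tests)}\\
c&::=& \mathtt{skip}\mid x:=e\mid c;c\mid \mathtt{if}\ b\ \mathtt{then}\ c\ \mathtt{else}\ c & \text{(commands)}\\
\psi&::=& \mathtt{input}(x,\dots,x);\ c;\ \mathtt{return}(x,\dots,x) & \text{(programs)}
\end{array}
\]
Each occurrence of $\mathtt{sample}$ is an independent uniform element of $K$. Our algorithms allow constants $a\in\F_q$. Our hard instances use only the constants $0$ and $1$, so they can be run over every finite field.

Suppose $\psi$ has $n$ inputs, $m$ samples and $\ell$ outputs. Drawing all samples in advance turns it into a function $\psi(x,r)$ from $K^n\times K^m$ to $K^\ell$, and
\[
\Pr[\psi(x)=o]=N_\psi(x,o)/Q^m,\qquad N_\psi(x,o)=|\{r\in K^m:\psi(x,r)=o\}|.
\]
A program is \emph{quadratic} if it has no conditionals and each output is a polynomial of total degree at most two in $(x,r)$.

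\subsection{Programs and counts}

Formulas are first-order formulas in the language of rings, with the same constants as the programs under discussion.

\begin{definition}
A \emph{count} with parameters $y$ is a function $F(y)=|\{r\in K^s:\phi(y,r)\}|$, given for all the fields at once by a single quantifier-free formula $\phi$. A \emph{signed count} is a difference of two counts.
\end{definition}

Unfolding the branches of $\psi$ shows that $N_\psi$ is a count. The functions $0$, $1$ and $Q$ are counts. If $F$ and $F'$ are given by $\phi(y,r)$ and $\phi'(y,r')$, then $FF'$ is given by $\phi\wedge\phi'$. Their sum is given, with one more counted variable $\tau$, by
\[
(\tau=0\wedge\phi\wedge r'=0)\ \vee\ (\tau=1\wedge\phi'\wedge r=0).
\]
So signed counts form a ring, with effective operations. We can \emph{pad} a count by adding counted variables that are required to be zero.

\begin{lemma}\label{lem:normal}
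From a quantifier-free formula $\phi(y,r)$ one can compute a tuple of variables $w$ extending $r$, and a system $g(y,w)$ of polynomials of total degree at most two, with the following properties over every field and for every $y$. First, $g(y,0)=0$. Second, projection to $r$ is a bijection from the nonzero solutions of $g(y,w)=0$ to $\{r:\phi(y,r)\}$.
\end{lemma}

\begin{proof}
Give each arithmetic subterm a variable and its defining equation. For a test $e=0$, where $e$ is now a variable, add variables $b,i$ and the equations $b=1-ei$, $eb=0$, $ib=0$. Their only solution is $(b,i)=(1,0)$ if $e=0$, and $(b,i)=(0,1/e)$ otherwise. Express the connectives through $1-b$ and $bb'$, and require the final truth value to be $1$. This gives a system $g'(y,w')$ of degree at most two whose solutions correspond bijectively to those of $\phi$.

Now add a switch $w_0$ and copies $\bar y$ of $y$, and let $w=(w_0,\bar y,w')$. The system $g$ consists of $w_0^2-w_0$, the polynomials $\bar y_i-w_0y_i$ and $(1-w_0)w'_j$, and the polynomials $g'(\bar y,w')$ with each constant term multiplied by $w_0$. The only solution with $w_0=0$ is $w=0$. The solutions with $w_0=1$ are those of $g'$.
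\end{proof}

\subsection{Differential privacy over a field}

Two inputs are \emph{neighbors}, written $x\sim x'$, if they differ in at most one coordinate.

\begin{definition}
A program $\psi$ is \emph{$(\eps,\delta)$-differentially private over $K$} if
\[
\Pr[\psi(x)\in E]\le e^\eps\Pr[\psi(x')\in E]+\delta
\]
for all $x\sim x'$ in $K^n$ and all $E\subseteq K^\ell$. When $\delta=0$ we call it \emph{$\eps$-differentially private}.
\end{definition}

The least $\delta$ that works over $K$ is the maximum over $x\sim x'$ of
\[
\delta_{x,x'}(\alpha)=\sum_{o\in K^\ell}\big(\Pr[\psi(x)=o]-\alpha\Pr[\psi(x')=o]\big)_+ .
\]
Over $K_k$ we denote this maximum by $\delta_k(\alpha)$. We let $A_k\in[1,\infty]$ be the least $\alpha$ with $\delta_k(\alpha)=0$, with $A_k=\infty$ if there is none. For a given $k$, both can be computed by enumeration.

\begin{example}
The quadratic program $x\mapsto x+r_1r_2$ is a form of randomized response. It returns $x$ with probability $(2Q-1)/Q^2$ and each other value with probability $(Q-1)/Q^2$. So it is $\ln3$-differentially private over every finite field, and $A_k\to2$.
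\end{example}

\subsection{Problems of deciding privacy for all field sizes}

\begin{definition}
Given $\psi$ and $\alpha=e^\eps$, the problem \udp{} asks whether $\delta_k(\alpha)=0$ for all $k\ge1$. The problem \edp{} asks whether this holds for all sufficiently large $k$. The problem \ndp{} asks whether $\delta_k(\alpha)$ is negligible.
\end{definition}

\begin{definition}[\cite{BJK}]
Let $\psi_0,\psi_1$ have the same numbers of inputs and outputs. The problem \umaj{} asks whether $\Pr[\psi_0(x)=o]\le\alpha\Pr[\psi_1(x)=o]$ for all $k$ and all $x,o$ over $K_k$. The problem \indist{} asks whether the following sequence is negligible:
\[
\Delta_k=\max_{x\in K_k^n}\ \frac12\sum_{o\in K_k^\ell}\big|\Pr[\psi_0(x)=o]-\Pr[\psi_1(x)=o]\big|.
\]
\end{definition}

\subsection{Results from logic and number theory}

The class $\Pi^0_1$ consists of the complements of recursively enumerable sets. Our undecidability results need only the next two facts. In the first, the restriction on the degree comes from naming each subterm of an equation by a new unknown.

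\begin{fact}[Davis, Putnam, Robinson, Matiyasevich; see~\cite{Mat}]\label{fact:h10}
Given $D\in\Z[X_1,\dots,X_n]$, presented as a sum of squares of integer polynomials of degree at most two, it is $\Pi^0_1$-complete to decide that $D$ has no zero in $\Z^n$.
\end{fact}

\begin{fact}[Deuring, Waterhouse {\cite[Theorem 4.1]{Wat}}]\label{fact:ec}
If the integer $\tau$ is prime to the characteristic of $K$ and $|\tau|\le2\sqrt Q$, then some elliptic curve over $K$ has exactly $Q+1-\tau$ rational points.
\end{fact}

Our algorithms use the next three facts. Appendix~\ref{app} states the further results needed there.

\begin{fact}[Ax~\cite{Ax}]\label{fact:ax}
It is decidable whether a sentence holds in all finite fields, and whether it holds in all but finitely many.
\end{fact}

Call a sentence \emph{recurrent} if it holds in $K_k$ for infinitely many $k$. The fields $K_k$ are the finite fields of the right characteristic that contain a root of the minimal polynomial of a generator of $\F_q$. Constants can be expressed through such a root, and the choice of root is immaterial because the roots are conjugate. So recurrence is decidable. If a sentence is not recurrent, we can also compute a bound on the $k$ for which it holds, by testing for $N=1,2,\dots$ whether it implies $|K|\le N$.

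\begin{fact}[Chatzidakis, van den Dries, Macintyre~\cite{CDM}; effective form by Fried, Haran, Jarden~\cite{FHJ}]\label{fact:cdm}
From a formula $\phi(y,r)$, possibly with quantifiers, one can compute a constant $C$ and finitely many formulas $\theta_i(y)$, rationals $\mu_i\ge0$ and integers $d_i\ge0$ with the following property. Over every finite field, each $y$ satisfies exactly one $\theta_i$, and for that $i$,
\[
\Big|\,|\{r:\phi(y,r)\}|-\mu_iQ^{d_i}\Big|\le C\mu_iQ^{d_i-1/2}.
\]
\end{fact}

We call the $\theta_i$ \emph{cells}. Constants from $\F_q$ are handled as additional parameters.

\begin{fact}[Dwork~\cite{Dwo}, Bombieri~\cite{Bom}, Deligne~\cite{Del}]\label{fact:zeta}
The value over $K_k$ of a signed count without parameters has the form $a_k=\sum_ic_i\omega_i^k$. The sum is finite, the $c_i$ are nonzero integers, the $\omega_i$ are distinct algebraic numbers, and each $|\omega_i|^2$ is an integer power of $q$. This expression can be computed.
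\end{fact}

Here Lemma~\ref{lem:normal} reduces the statement to affine varieties. Their zeta functions are rational of explicitly bounded degree, and so are determined by a computable number of point counts.

Define the \emph{growth exponent} $\gr(a)=\log_q\max_i|\omega_i|$ of a nonzero sequence of this form. The mean of $|a_k/Q^{\gr(a)}|^2$ over $k\le T$ tends, as $T\to\infty$, to the sum of the $c_i^2$ over the $\omega_i$ of largest modulus. Hence
\begin{equation}\label{eq:growth}
0<\limsup_k\,|a_k|/Q^{\gr(a)}<\infty .
\end{equation}

\section{The undecidability of pure differential privacy}

This section proves our main result.

\begin{theorem}\label{thm:main}
Fix a rational $\alpha=e^\eps>1$. From a polynomial $D$ as in Fact~\ref{fact:h10} one can compute a polynomial map $\nu$ of degree two with integer coefficients such that the program $\psi(x)=(x,0,\dots,0)+\nu(r)$ has the following properties.
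\begin{enumerate}
\item If $D$ has no integer zero, then $\psi$ is $\eps$-differentially private over every finite field.
\item If $D$ has an integer zero, then over every sufficiently large finite field there is an output $o$ with $\Pr[\psi(0)=o]>\alpha\Pr[\psi(1)=o]$.
\end{enumerate}
Consequently, for every $q$, the problems \udp{} and \umaj{} are $\Pi^0_1$-complete and \edp{} is undecidable, even for quadratic programs.
\end{theorem}

For \umaj{} the reduction uses the two programs $\psi(0)$ and $\psi(1)$, which have no inputs. The theorem is unaffected if the secret $x$ is restricted to be a bit.

\subsection{Membership in \texorpdfstring{$\Pi^0_1$}{Pi-0-1}}

A violation of \udp{} or \umaj{} consists of a value of $k$, together with inputs and an output over $K_k$. It can be checked by enumerating the samples. So the negative instances are recursively enumerable.

\subsection{\texorpdfstring{$\Pi^0_1$}{Pi-0-1}-hardness}

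The first step is to find the integers among the values of a signed count.

\begin{lemma}\label{lem:integers}
There is a signed count $Z(y)=|S_+(y)|-|S_-(y)|$, with $y\in K^6$ and $S_\pm(y)\subseteq K^2$, that over every finite field takes every integer value $c$ with $|c|+1\le2\sqrt Q$.
\end{lemma}

\begin{proof}
Write $y=(a_1,a_2,a_3,a_4,a_6,b)$ and put
\begin{align*}
S_+(y)&=\{(s,t): t=0\ \vee\ (s=0\wedge t=1\wedge b=0)\},\\
S_-(y)&=\{(s,t): t^2+a_1st+a_3t=s^3+a_2s^2+a_4s+a_6\}.
\end{align*}
Then $|S_+(y)|$ is $Q+1$ if $b=0$, and $Q$ otherwise. At least one $\tau\in\{c-1,c\}$ is prime to the characteristic, and Fact~\ref{fact:ec} gives an elliptic curve with $Q+1-\tau$ points. This curve has a Weierstrass equation, with exactly one point at infinity. Its coefficients give $|S_-(y)|=Q-\tau$. Take $b=0$ if $\tau=c-1$, and $b=1$ otherwise.
\end{proof}

We never need to test whether $y$ describes a smooth curve, because $Z(y)$ is an integer in any case. Given $D$, define for $y=(y^1,\dots,y^n)\in K^{6n}$ the signed count
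\begin{equation}\label{eq:h}
h(y)=D\big(Z(y^1),\dots,Z(y^n)\big).
\end{equation}
Since $D$ is a sum of squares, Lemma~\ref{lem:integers} gives the following at once.

\begin{lemma}\label{lem:h}
If $D$ has no integer zero, then $h(y)\ge1$ for all $y$ over every finite field. Otherwise, over every sufficiently large finite field, $h(y)=0$ for some $y$.
\end{lemma}

It remains to turn the inequality $h\ge1$ into a privacy guarantee. As in the reduction of~\cite{GNP}, the program publishes a random $y$ and performs randomized response with a bias that depends on $y$. The difficulty is that a quadratic program cannot test whether its samples solve a system of equations. It can only output the values of the equations, and it must also be private when these are nonzero. We will make such outputs so rare that uniform noise drowns them.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $h=F_+-F_-$ with counts $F_+$ and $F_-$.

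\medskip\noindent\emph{The blocks.}
We introduce disjoint blocks of variables. Some blocks have one \emph{marked} variable. There are two \emph{counting blocks}, each with a system of equations from Lemma~\ref{lem:normal}.
\begin{itemize}
\item For the first, take a formula for the count $vF_+$, add one unconstrained counted variable, mark it, and apply the lemma. For each $t\in K$ the system has exactly $vF_+(y)$ nonzero solutions in which the marked variable equals $t$.
\item For the second, apply the lemma to the count $(u-v)F_-+u-2$. No variable is marked.
\end{itemize}
Let $s\ge1$ be the total number of variables in these two blocks, and put $M=s+v$. There are also $u-1$ \emph{free blocks}, which have no equations.
\begin{itemize}
\item Of these, $v-1$ have $M+1$ variables, one of which is marked.
\item The other $u-v$ have $M$ variables, none of which is marked.
\end{itemize}

Let $f$ be the polynomial map that sends $y$ and the block variables to $(t,y,z)$. Here $t$ is the sum of all marked variables. The vector $z$ lists the values of the two systems of equations and all products of two variables from different blocks. Thus $f$ has degree two. Let $m_0$ be its number of variables and $\ell$ its number of outputs. By appending zeros to $z$ we may assume $\ell\ge m_0$. Let $W(t,y,z)$ be the number of preimages of $(t,y,z)$.

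\medskip\noindent\emph{Preimages when $z=0$.}
All products between blocks vanish exactly when at most one block is nonzero. A block that is zero satisfies its equations. So we can count the preimages one block at a time. For $t\ne0$ only blocks with a marked variable contribute, and
\begin{equation}\label{eq:W1}
W(t,y,0)=(v-1)Q^M+vF_+(y).
\end{equation}
For $t=0$ the all-zero assignment contributes $1$, and each free block contributes $Q^M-1$. Hence
\begin{align}
W(0,y,0)&=1+(u-1)(Q^M-1)+vF_+(y)+(u-v)F_-(y)+u-2\notag\\
&=(u-1)Q^M+vF_+(y)+(u-v)F_-(y).\label{eq:W0}
\end{align}

\medskip\noindent\emph{Preimages when $z\neq0$.}
We claim that
\begin{equation}\label{eq:junk}
W(t,y,z)\le Q^s\qquad\text{for } z\ne0 .
\end{equation}
Suppose first that $z$ prescribes a nonzero product $\xi\xi'$ of variables from different blocks. Once the value of $\xi$ is chosen, division by $\xi$ determines every variable outside its block, including $\xi'$. Division by $\xi'$ then determines the block of $\xi$. So there are at most $Q$ preimages. Suppose instead that all products are zero. In any preimage some equation then has a nonzero value, so a counting block is nonzero and all free blocks are zero. This leaves at most $Q^s$ preimages.

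\medskip\noindent\emph{The noise.}
Put $j=M+\ell-m_0$. Sample all variables of $f$, scalars $c_1,\dots,c_j\in K$ and vectors $\rho_1,\dots,\rho_j\in K^\ell$, and let
\[
\nu=f+c_1\rho_1+\dots+c_j\rho_j .
\]
This map has degree two. With probability $Q^{-j}$ all $c_i$ vanish and $\nu=f$. Conditioned on the opposite event, $\nu$ is uniform on $K^\ell$. Therefore $\Pr[\nu=o]=Q^{-j-m_0}W(o)+(1-Q^{-j})Q^{-\ell}$. After rescaling,
\begin{equation}\label{eq:P}
P(o):=Q^{M+\ell}\Pr[\nu=o]=W(o)+Q^M-\eta,\qquad \eta=Q^{m_0-\ell}\in(0,1].
\end{equation}

\medskip\noindent\emph{Privacy.}
The input only shifts the coordinate $t$. So $\psi$ is $\eps$-differentially private over $K$ if and only if $P(t,y,z)\le\alpha P(t',y,z)$ for all $t,t',y,z$.

Let $z\ne0$. We have $Q^M-\eta\ge Q^s(Q^v-1)\ge vQ^s$. By~\eqref{eq:junk} and~\eqref{eq:P}, the ratio $P(t,y,z)/P(t',y,z)$ is at most $1+1/v\le\alpha$.

Let $z=0$. By \eqref{eq:W1}, \eqref{eq:W0} and \eqref{eq:P}, for every $t\ne0$,
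\[
P(t,y,0)=v\big(Q^M+F_+(y)\big)-\eta,\qquad
P(0,y,0)=P(t,y,0)+(u-v)\big(Q^M+F_-(y)\big).
\]
The only inequality that can fail is thus $P(0,y,0)\le\alpha P(t,y,0)$ with $t\neq0$. Since $\alpha-1=(u-v)/v$,
\[
\alpha P(t,y,0)-P(0,y,0)=(u-v)\big(h(y)-\eta/v\big).
\]
This is nonnegative if $h(y)\ge1$ and negative if $h(y)=0$. In the second case, taking $t=-1$ shows that the output $(0,y,0)$ violates privacy for the inputs $0$ and $1$. Lemma~\ref{lem:h} now gives both properties, and Fact~\ref{fact:h10} gives the consequences.
\end{proof}

\begin{remark}
The degree is optimal. A program $x\mapsto Ax+Br+c$ returns a uniform element of a coset of the column space of $B$. Two cosets are equal or disjoint. So the program is $\eps$-differentially private exactly when that space contains every column of $A$, a condition that does not depend on $k$.
\end{remark}

Program logics for privacy, such as that of~\cite{BKOZ}, leave side conditions to an assertion language. Here incompleteness cannot be blamed on the side conditions.

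\begin{corollary}
Fix a rational $e^\eps>1$. No sound proof system with recursively enumerable proofs establishes \udp{} for all quadratic programs that satisfy it. This remains true if every first-order sentence valid in all the fields $K_k$ may be used as an axiom.
\end{corollary}

\begin{proof}
These axioms form a decidable set by Fact~\ref{fact:ax}. So the provably private programs are recursively enumerable. By Theorem~\ref{thm:main} the private ones are not.
\end{proof}

\subsection{Undecidability by program shape}\label{sec:shape}

The programs above need one secret bit and many outputs. In the Boolean setting, hardness arises from either a large input or a large output~\cite{GNP}. The same is true here, with undecidability in place of hardness. We use the following biased coin.

\begin{lemma}\label{lem:coin}
Fix a field and $\alpha=u/v>1$. Let $F_+,F_-$ be integer-valued functions of $y$ with values in $[0,B]$, where $B>0$, and let $T\ge u^2(v+1)B$. Consider the mechanism that, on input $(x_0,y)$, returns a bit equal to $1$ with probability
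\[
p_0(y)=\frac{u\,(vB+F_-(y))}{T}\ \text{ if }x_0=0,\qquad
p_1(y)=\frac{v\,(vB+F_+(y))}{T}\ \text{ if }x_0\ne0 .
\]
If $F_-\le F_+$ everywhere, the mechanism is $\eps$-differentially private. If $F_-(y)>F_+(y)$, then $p_0(y)-\alpha p_1(y)\ge u/T$.
\end{lemma}

\begin{proof}
The probability of $1$ is at most $1/u\le1-1/\alpha$. So the probability of $0$ lies in $[1/\alpha,1]$, and that output never violates privacy. All the numbers $vB+F_\pm(y)$ are within a factor $1+1/v\le\alpha$ of each other. This handles a change in $y$, and also shows that $p_1(y)\le p_0(y)$. The remaining inequality is decided by $p_0(y)-\alpha p_1(y)=u(F_-(y)-F_+(y))/T$.
\end{proof}

\begin{proposition}
Fix a rational $\alpha>1$. For programs that return a single bit, \udp{} and \edp{} are undecidable. If all outputs are bits and the inputs are also restricted to bits, \edp{} is decidable.
\end{proposition}

\begin{proof}
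Write $h-1=F_+-F_-$, where both counts have at most $s$ counted variables, and put $B=Q^s$. The two numerators in Lemma~\ref{lem:coin} are counts. Pad them to a common number $m$ of variables with $2^{m-s}\ge u^2(v+1)$, and let $T=Q^m$. The program samples $r\in K^m$ and returns the truth value of the formula selected by $x_0$. Lemmas~\ref{lem:h} and~\ref{lem:coin} give the first claim.

For the second claim there are finitely many triples $(x,x',o)$ to consider. By Fact~\ref{fact:zeta}, each sequence $uN_\psi(x',o)-vN_\psi(x,o)$ is an integer linear recurrence sequence in $k$ with simple characteristic roots, as observed in~\cite{BJK}. Ouaknine and Worrell~\cite{OW} proved that it is decidable whether such a sequence is eventually nonnegative.
\end{proof}

\section{On the decidability of approximate differential privacy}

The violations constructed above are very small. We now show that this is unavoidable.

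\begin{theorem}\label{thm:profile}
From $\psi$ and $q$ one can compute a constant $C$ and a piecewise linear function $\delta_\infty$ with rational coefficients such that, for all $\alpha\ge1$,
\[
\limsup_k\delta_k(\alpha)=\delta_\infty(\alpha)
\qquad\text{and}\qquad
\delta_k(\alpha)\le\delta_\infty(\alpha)+C\alpha Q^{-1/2}\ \text{ for all }k .
\]
Hence $\delta_k(\alpha)$ is negligible if and only if $\delta_\infty(\alpha)=0$, if and only if $\delta_k(\alpha)=O(Q^{-1/2})$. In particular, \ndp{} is decidable.
\end{theorem}

\subsection{Computing the limiting privacy curve}

We apply Fact~\ref{fact:cdm} twice, first to count samples and then to count outputs. These are the two levels of counting in the upper bound of~\cite{GNP} for a fixed word length.

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
In this proof, all implied constants and all thresholds for ``large $k$'' are computable from $\psi$ and $q$.

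Apply Fact~\ref{fact:cdm} to $N_\psi$. This gives cells $\theta_i(x,o)$ and main terms $p_i=\mu_iQ^{d_i-m}$ for the probabilities. For large $k$ and $(x,o)$ in the cell $\theta_i$,
\[
p_i\le2\Pr[\psi(x)=o],\qquad \big|\Pr[\psi(x)=o]-p_i\big|=O(Q^{-1/2})\Pr[\psi(x)=o].
\]
Let $M_{ij}(x,x')$ be the number of outputs $o$ that satisfy $\theta_i(x,o)\wedge\theta_j(x',o)$. The function $a\mapsto a_+$ is $1$-Lipschitz and probabilities sum to one, so
\begin{equation}\label{eq:profile}
\delta_{x,x'}(\alpha)=\sum_{i,j}\big(M_{ij}p_i-\alpha M_{ij}p_j\big)_++O(\alpha Q^{-1/2}).
\end{equation}
Moreover, $M_{ij}p_i\le2$ and $M_{ij}p_j\le2$.

Apply Fact~\ref{fact:cdm} to each $M_{ij}$ and intersect the resulting cells. We obtain finitely many cells $\kappa(x,x')$. On each of them $M_{ij}=\mu_{ij}Q^{d_{ij}}(1+O(Q^{-1/2}))$ for all $i,j$, with known $\mu_{ij}$ and $d_{ij}$ depending on $\kappa$. Retain the cells for which the sentence $\exists x,x'\,(x\sim x'\wedge\kappa(x,x'))$ is recurrent. For large $k$, every pair of neighbors lies in a retained cell.

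Fix a retained cell $\kappa$. It is inhabited over arbitrarily large fields, so the bound $M_{ij}p_i\le2$ forces $d_{ij}+d_i\le m$ whenever $\mu_{ij}\mu_i\ne0$. Therefore $M_{ij}p_i=a^\kappa_{ij}+O(Q^{-1/2})$ on $\kappa$, where $a^\kappa_{ij}=\mu_{ij}\mu_i$ if $d_{ij}+d_i=m$, and $a^\kappa_{ij}=0$ otherwise. In the same way $M_{ij}p_j=b^\kappa_{ij}+O(Q^{-1/2})$ for a computable rational $b^\kappa_{ij}$. Define
\[
\delta_\infty(\alpha)=\max_{\kappa\text{ retained}}\ \sum_{i,j}\big(a^\kappa_{ij}-\alpha b^\kappa_{ij}\big)_+ .
\]
Equation~\eqref{eq:profile} gives the upper bound on $\delta_k(\alpha)$ for large $k$. Since $\delta_k(\alpha)\le1$, enlarging $C$ covers the other $k$. The maximizing cell contains a pair of neighbors for infinitely many $k$, which gives the claim on the limit superior.
\end{proof}

\subsection{Undecidability of faster rates}

The exponent $1/2$ in the decidable question ``is $\delta_k(\alpha)=O(Q^{-1/2})$?'' cannot be raised to $10$.

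\begin{theorem}\label{thm:ten}
Fix a rational $\alpha>1$. For programs that draw ten samples, no algorithm distinguishes the case that $\delta_k(\alpha)=0$ for all $k$ from the case that $\delta_k(\alpha)\ge Q^{-9}$ for all large $k$.
\end{theorem}

\begin{proof}
The polynomial $D$ has degree at most four. Expand~\eqref{eq:h}, repeat terms to account for their coefficients, and pad. This gives
\[
h(y)-1=\sum_{j=1}^J\pm|S_j(y)|,
\]
where each $S_j(y)\subseteq K^8$ is defined by a quantifier-free formula and $J\geq1$. Let $F_+$ and $F_-$ be the sums of the sizes that occur with each sign. Put $B=JQ^8$ and $R=u^2(v+1)J$. Each numerator in Lemma~\ref{lem:coin} is then the sum of the sizes of an explicit list of at most $R$ subsets of $K^8$. Every member of the list is $K^8$ or one of the $S_j(y)$.

On input $(x_0,y)$, the program samples $z,a\in K$ and $w\in K^8$. Call $z$ \emph{good} if $z,z^2,\dots,z^R$ are distinct. The program returns $z$ and a bit. The bit is $1$ exactly when $z$ is good and, for some $i$, we have $a=z^i$ and $w$ lies in the $i$th set of the list selected by $x_0$.

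If $z$ is not good, the output does not depend on the input. If $z$ is good, then $Q\ge R$, and conditioned on $z$ the bit is the coin of Lemma~\ref{lem:coin} with $T=Q^9$. So if $D$ has no integer zero, the program is $\eps$-differentially private over every finite field.

Otherwise, for large $Q$ there is a $y$ with $F_-(y)>F_+(y)$. An element that is not good is zero or has multiplicative order less than $R$, so there are at most $R^2$ of them. Hence $\delta_k(\alpha)\ge(1-R^2/Q)\,uQ^{-9}\ge Q^{-9}$ for large $k$.
\end{proof}

\section{Approximability of the privacy parameters}

Theorem~\ref{thm:profile} ignores outputs of vanishing total probability, which pure privacy must take into account. They can be handled as well, because the error in Fact~\ref{fact:cdm} is relative.

\begin{theorem}\label{thm:limit}
The number $A_\infty=\limsup_kA_k$ is rational or infinite, and can be computed from $\psi$ and $q$. If it is finite, one can also compute $C$ and $k_0$ such that $A_k\le A_\infty+CQ^{-1/2}$ for all $k\ge k_0$.
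\end{theorem}

\begin{proof}
Take the cells $\theta_i$ of $N_\psi$. Retain the pair $(i,j)$ if $\mu_i>0$ and the sentence
\[
\exists x,x',o\ \big(x\sim x'\wedge\theta_i(x,o)\wedge\theta_j(x',o)\big)
\]
is recurrent. Beyond a computable value of $k$, every triple with $x\sim x'$ and $N_\psi(x,o)>0$ belongs to a retained pair. Its ratio $N_\psi(x,o)/N_\psi(x',o)$ is infinite if $\mu_j=0$. Otherwise the ratio is $(\mu_i/\mu_j)Q^{d_i-d_j}(1+O(Q^{-1/2}))$, with a computable constant.

Let $\lambda_{ij}\in\{0,\mu_i/\mu_j,\infty\}$ be the limit of this ratio as $Q\to\infty$. When it is finite, the ratio is $\lambda_{ij}+O(Q^{-1/2})$. Now $A_k$ is the largest ratio that occurs over $K_k$, and each retained pair occurs for infinitely many $k$. So $A_\infty$ is the largest $\lambda_{ij}$ over the retained pairs, and the bound follows.
\end{proof}

\begin{corollary}\label{cor:approx}
There are algorithms that, given $\psi$ and $q$, do the following.
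\begin{enumerate}
\item Decide \udp{} and \edp{} for every rational $\alpha\ne A_\infty$.
\item Decide whether $\psi$ is $(\eps,\delta)$-differentially private over all $K_k$, for all rational $\alpha$ and $\delta\ne\delta_\infty(\alpha)$.
\item Decide whether $\sup_kA_k$ is finite, and if so approximate it to any additive precision. The same approximation is possible for $\sup_k\delta_k(\alpha)$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $\alpha<A_\infty$, privacy fails for infinitely many $k$. If $\alpha>A_\infty$, it holds beyond a computable $k$, and the smaller fields can be checked directly. If $A_\infty$ is infinite, so is $\sup_kA_k$. Otherwise, for $k_1\ge k_0$, the supremum lies between $A$ and $A+Cq^{-k_1/2}$, where $A=\max(A_\infty,A_1,\dots,A_{k_1})$. The statements about $\delta$ follow in the same way from Theorem~\ref{thm:profile}.
\end{proof}

Theorem~\ref{thm:main} shows that the single exception in the first item cannot be removed.

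\section{The rate of statistical distance}

For $\eps>0$ the rate at which $\delta_k$ decays cannot be computed, by Theorem~\ref{thm:ten}. For statistical distance it can.

\begin{theorem}\label{thm:rate}
There is an algorithm that, given $\psi_0$, $\psi_1$ and $q$, either reports correctly that $\Delta_k=0$ for all $k$, or returns $s\in\{0,\frac12,1,\frac32,\dots\}$ such that
\[
0<\limsup_k\,Q^s\Delta_k<\infty .
\]
In particular, \indist{} is decidable: it fails exactly when the algorithm returns $s=0$.
\end{theorem}

The theorem applies to $\delta_k(1)$. Use two programs with input $(x,x')$. The first runs $\psi(x)$. The second runs $\psi(x')$ if $x\sim x'$, and $\psi(x)$ otherwise.

\begin{example}
Let $q=2$. Let $\psi_0$ return the truth value of $r_1^2+r_1=r_2^3$, and $\psi_1$ that of $r_1=0$. The curve has Frobenius eigenvalues $\pm\sqrt{-2}$. So $\Delta_k=2Q^{-3/2}$ for even $k$, and $\Delta_k=0$ for odd $k$. Both the half-integers and the limit superior are therefore needed.
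\end{example}

Main terms do not suffice for the proof, since they may cancel. We instead split the inputs and outputs into pieces on which the difference of the two probabilities has one typical size, and read that size from moments.

A \emph{constructible set} is a subset of $\overline{\F}_q^{\,N}$ defined by a quantifier-free formula with constants in $\F_q$. Projections, dimensions and maximal fiber dimensions of such sets are computable, by quantifier elimination for algebraically closed fields. A constructible set $U$ of dimension $d$ has $|U(K_k)|=O(Q^d)$, and this bound is uniform over the fibers of a projection~\cite{LW}. Open, closed and irreducible refer to the Zariski topology over $\F_q$.

The next lemma is a standard consequence of Deligne's theory of weights. A proof is in Appendix~\ref{app}. We use it only as an existence statement.

\begin{lemma}\label{lem:generic}
Let $t$ be a signed count with $N$ parameters, and let $V$ be an irreducible closed subset of affine $N$-space. For every sufficiently small dense open $U\subseteq V$, either $t$ vanishes on $U(K_k)$ for all $k$, or there is an integer $w$ such that
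\[
\max_{y\in U(K_k)}|t(y)|=O(Q^{w/2})
\qquad\text{and}\qquad
\limsup_k\ Q^{-w-\dim U}\sum_{y\in U(K_k)}t(y)^2>0 .
\]
\end{lemma}

Call such a set $U$ \emph{regular}. A maximum over the empty set is taken to be zero. Every constructible set is a finite disjoint union of regular sets. Indeed, we can remove from it a regular open subset of one irreducible component of its closure, disjoint from the other components, and continue by Noetherian induction.

\begin{lemma}\label{lem:weight}
Given $t$ and any constructible set $U$, one can decide whether $t$ vanishes on $U(K_k)$ for all $k$. If it does not, one can compute an integer $w(U)$ with
\[
0<\limsup_k\ Q^{-w(U)/2}\max_{y\in U(K_k)}|t(y)|<\infty .
\]
\end{lemma}

\begin{proof}
The sum $a_k=\sum_{y\in U(K_k)}t(y)^{2(N+1)}$ is a signed count without parameters, so Fact~\ref{fact:zeta} computes it. It is the zero sequence exactly when $t$ vanishes.

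Otherwise, partition $U$ into regular sets, and let $w(U)$ be the largest integer $w$ that occurs for them. The first estimate of Lemma~\ref{lem:generic} makes the limit superior finite. The second makes it positive, since a piece of dimension $d$ has $O(Q^d)$ points.

We do not need the partition to compute $w(U)$. The number $a_k$ lies between $(\max|t|)^{2(N+1)}$ and $Q^N$ times that quantity. By~\eqref{eq:growth},
\[
(N+1)\,w(U)\le\gr(a)\le(N+1)\,w(U)+N .
\]
So $w(U)=\lfloor\gr(a)/(N+1)\rfloor$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Add unused samples so that both programs draw $m$. Put $t=N_{\psi_0}-N_{\psi_1}$ and
\[
L_k=\max_x\sum_o|t(x,o)|=2Q^m\Delta_k .
\]
Lemma~\ref{lem:weight} tests whether $t$ vanishes everywhere. Assume that it does not.

Let $U$ be a constructible set of pairs $(x,o)$ on which $t$ does not vanish identically. Let $b(U)$ be the dimension of its projection to $x$, and $e(U)$ the largest dimension of a fiber of that projection. Let $g(U)$ be the growth exponent of $\sum_{U(K_k)}t^2$. The two numbers
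\[
\up(U)=e(U)+\tfrac12w(U),\qquad \low(U)=g(U)-b(U)-\tfrac12w(U)
\]
are computable. For each $x$, the set $U$ contributes $O(Q^{\up(U)})$ to $\sum_o|t(x,o)|$. In the other direction, only $O(Q^{b(U)})$ inputs occur in $U(K_k)$, so
\[
\sum_{U(K_k)}t^2\le O\big(Q^{b(U)}\big)\cdot O\big(Q^{w(U)/2}\big)\cdot L_k .
\]
By~\eqref{eq:growth} this gives $\limsup_kL_k/Q^{\low(U)}>0$.

The algorithm enumerates all finite partitions of affine $(n+\ell)$-space into constructible sets. In each partition it discards the pieces on which $t$ vanishes. It stops when the largest value of $\up$ and the largest value of $\low$ are the same number $\theta$. At that point $\theta\in\frac12\Z$, and the two bounds give $0<\limsup_kL_k/Q^\theta<\infty$. The algorithm returns $s=m-\theta$, which is nonnegative because $\Delta_k\le1$.

It remains to prove termination. By the theorem on the dimension of fibers, every sufficiently small dense open subset $U$ of an irreducible closed set satisfies $e(U)=\dim U-b(U)$. So Noetherian induction gives a partition into regular sets that all have this property. Each piece that is not discarded has $g(U)=w(U)+\dim U$, by Lemma~\ref{lem:generic}. Hence
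\[
\low(U)=\dim U-b(U)+\tfrac12w(U)=\up(U),
\]
and the algorithm stops no later than at this partition.
\end{proof}

\section{Related work}

The closest work is that of Barthe, Jacomme and Kremer~\cite{BJK}, to whom the model and the universal problems are due. They decide universal equivalence by expressing a sum of squared differences through point counts and comparing zeta functions. The vanishing test in Lemma~\ref{lem:weight} is their idea. Theorem~\ref{thm:rate} adds higher moments and the search for a partition in order to pass from sums of squares to sums of absolute values.

For a fixed word length, Gaboardi, Nissim and Purser~\cite{GNP} place the verification of loop-free programs in the counting hierarchy. Bun, Gaboardi and Glinskih~\cite{BGG} show that Boolean programs with loops lead to $\mathbf{PSPACE}$-complete problems. Barthe, Chadha, Jagannath, Sistla and Viswanathan~\cite{BCJSV} prove undecidability for a language with loops and real-valued samples by simulating counter machines, and identify a decidable fragment. A decidable automaton model with unbounded inputs is given in~\cite{CSV}. For loop-free programs with Gaussian noise and finite domains, privacy is decidable outside a finite set of values of $\delta$~\cite{Gauss}. Corollary~\ref{cor:approx} has a similar form, and in our model the exception is provably necessary.

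Encoding a polynomial by sums and products of counts, and then appealing to Hilbert's tenth problem, is an established method. Ioannidis and Ramakrishnan~\cite{IR} used it for query containment under bag semantics, and Hatami and Norine~\cite{HN} for inequalities between homomorphism densities. It is also well known that comparing cardinalities can destroy the decidability of a theory~\cite{HKPV}. In a database or a graph the structure can be chosen to produce the required numbers. A finite field is determined by its size, which is why we need elliptic curves. The use of a product with a fresh sample to make a value uniform is familiar from randomizing polynomials~\cite{IK}.

Theorems~\ref{thm:profile} and~\ref{thm:limit} are applications of the model theory of finite fields~\cite{Ax,CDM,FHJ}. Partitioning a parameter space by the size of a trace function, and using moments to study the pieces, are known techniques for exponential sums~\cite{FK,Xu}.

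\section{Conclusions and future work}

\paragraph*{Verifying privacy for all field sizes.}
Pure differential privacy is undecidable for programs with no loops, no branches and one layer of multiplications, although all their first-order properties are decidable. A negligible $\delta$, or any fixed slack in $\eps$, restores decidability. Complete verification tools for this model must therefore aim at such relaxed guarantees.

\paragraph*{The remaining boundary cases.}
For $\eps>0$, whether $\delta_k=O(Q^{-c})$ is decidable for $c\le1/2$ and undecidable for $c>9$. We do not know where the change occurs. We also leave open \udp{} for programs whose inputs and outputs are all bits, which reduces to Positivity for simple linear recurrences.

\paragraph*{Complexity of the decidable problems.}
Our algorithms rely on quantifier elimination, and the one in Theorem~\ref{thm:rate} on an unbounded search. We prove no useful bound on their running time. The complexity of \indist{} and \ndp{} is the natural next question.

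\appendix

\section{Proof of Lemma~\ref{lem:generic}}\label{app}

Fix a prime $\lambda\nmid q$ and an isomorphism $\overline{\mathbb Q}_\lambda\cong\mathbb C$. Sheaves are constructible $\overline{\mathbb Q}_\lambda$-sheaves. For a point $y$ over $K_k$, let $t_{\mathcal F}(y)$ be the trace of the geometric Frobenius of $K_k$ on the stalk of $\mathcal F$ at $y$. If $\mathcal F$ is pure of weight $w$, all eigenvalues of this operator have modulus $Q^{w/2}$. We use two standard results.

\begin{enumerate}
\item[(a)] Let $\pi:X\to Y$ be a morphism of affine schemes of finite type over $\F_q$. The number of $K_k$-points in the fiber over $y$ is $\sum_i(-1)^it_{R^i\pi_!\overline{\mathbb Q}_\lambda}(y)$, by the trace formula and base change~\cite{SGA}. Each sheaf in this sum has a finite filtration whose quotients are pure of integer weights~\cite[Th\'eor\`eme 3.3.1]{Del}.

\item[(b)] Let $U$ be smooth and geometrically irreducible of dimension $d$, and let $\mathcal G$ be lisse and pure of weight $0$ on $U$. Let $\Phi$ be the action of Frobenius on the coinvariants of $\mathcal G$ under the geometric fundamental group. Then the eigenvalues of $\Phi$ have modulus one, and
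\[
Q^{-d}\sum_{y\in U(K_k)}t_{\mathcal G}(y)=\tr(\Phi^k)+O(Q^{-1/2}).
\]
This combines the trace formula, the description of $H^{2d}_c$ as the twisted coinvariants, and the fact that $H^i_c$ has weights at most $i$~\cite[Corollaire 3.3.4]{Del}.
\end{enumerate}

By Lemma~\ref{lem:normal}, $t$ is the difference of the fiber counts of two morphisms to affine $N$-space. By~(a), it is an integer combination of trace functions of pure sheaves. Let $U$ be any smooth dense open subset of $V$ on which all these sheaves are lisse, and let $d=\dim U$.

We may assume that $U$ is geometrically irreducible. Indeed, being smooth and irreducible, it is a geometrically irreducible variety over its field of constants $\F_{q^e}$. The set $U(K_k)$ is empty unless $e$ divides $k$. When $e$ divides $k$, it consists of $e$ Frobenius conjugates of the set of points of this $\F_{q^e}$-variety, and $t$ is invariant under Frobenius. So we can replace $q$ by $q^e$.

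Decompose the sheaves on $U$ into their irreducible constituents and cancel equal terms. This gives
\[
t=\sum_in_i\,t_{\mathcal F_i}\quad\text{on }U,
\]
where the $n_i$ are nonzero integers and the $\mathcal F_i$ are pairwise non-isomorphic, irreducible, lisse and pure. If the sum is empty, $t$ vanishes on $U$. Otherwise let $w$ be the largest weight that occurs. The bound $|t|=O(Q^{w/2})$ follows.

Let $I$ index the sheaves of weight $w$. For $j\in I$, purity gives $\overline{t_{\mathcal F_j}}=Q^w\,t_{\mathcal F_j^\vee}$. The sheaves outside $I$ contribute $O(Q^{(w-1)/2})$ to $t$. Since $t$ is real,
\[
t^2=Q^w\sum_{i,j\in I}n_in_j\,t_{\mathcal F_i\otimes\mathcal F_j^\vee}+O(Q^{w-1/2}).
\]
Apply~(b) to each $\mathcal F_i\otimes\mathcal F_j^\vee$, and call the resulting operator $\Phi_{ij}$. We obtain
\[
Q^{-w-d}\sum_{y\in U(K_k)}t(y)^2=\sum_{i,j\in I}n_in_j\tr(\Phi_{ij}^k)+O(Q^{-1/2}).
\]

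The mean of $\tr(\Phi_{ij}^k)$ over $k\le T$ tends, as $T\to\infty$, to the algebraic multiplicity of $1$ as an eigenvalue of $\Phi_{ij}$. This eigenvalue occurs exactly when $\mathcal F_i\otimes\mathcal F_j^\vee$ has nonzero coinvariants under the full fundamental group of $U$, that is, when there is a nonzero homomorphism $\mathcal F_i\to\mathcal F_j$. By Schur's lemma this happens exactly when $i=j$. So the mean of the left-hand side tends to a limit that is at least $\sum_{i\in I}n_i^2\ge1$. Its limit superior is therefore positive. \qed

\end{document}
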